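# An Approximation Scheme for Quadratic Assignment in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In the* minimum metric quadratic assignment *problem we are given a symmetric nonnegative flow matrix $F$ and an $n$-point metric $(X,d)$. The goal is a one-to-one map $\pi$ into $X$ which minimizes*

$$\sum_{u,v}F_{uv}\,d(\pi u,\pi v).$$

*Let $\tau$ be the sum of the squared eigenvalues of the random walk on $F$. For every fixed $\epsilon>0$ we find a $(1+\epsilon)$-approximate solution in time $n^{O(\tau\log n)}$, and we show that this exponent is optimal under Gap-ETH. The parameter $\tau$ is bounded if $F$ is an everywhere dense graph, has bounded rank, or is itself a metric. For such flows the time becomes polynomial when $X$ has bounded doubling dimension or lies in $\ell_1$ or $\ell_2$.*

## 1 Introduction

Let $V$ be a set of $m$ *items*, let $F$ be a symmetric nonnegative $V\times V$ matrix, and let $(X,d)$ be a metric space with $n\ge m$ points. An *assignment* is a one-to-one map $\pi:V\to X$. We look for an assignment minimizing

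$$\mathrm{cost}(\pi)=\sum_{u,v\in V}F_{uv}\,d(\pi u,\pi v).$$

This is the quadratic assignment problem of Koopmans and Beckmann [16] with metric distances. If $F$ consists of $k$ disjoint cliques, it is min-sum $k$-clustering with prescribed sizes. Other special cases are metric TSP, minimum linear arrangement and minimum bisection.

Sahni and Gonzalez [20] proved that for arbitrary $d$ no constant ratio is possible unless P = NP. Their reduction from coloring to clustering needs only three cliques. Queyranne [19] showed that the triangle inequality alone does not help, so $F$ has to be restricted too. Hassin, Levin and Sviridenko [12] gave bounded ratios for several special flow graphs.

Approximation schemes have come from two directions. Arora, Frieze and Kaplan [2] achieve *additive* error $\epsilon n^2\max F\max d$ in time $n^{O(\log n/\epsilon^2)}$, and Dahan et al. [6] make the time polynomial for bounded VC dimension. Such a guarantee says nothing when the optimum is much cheaper than a typical assignment, as happens when the metric has well-separated clusters.

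Indyk [13] overcame this difficulty for metric 2-clustering and obtained *relative* error $\epsilon$. His result was extended to any fixed number of clusters in [10], and with sublinear running time in [14]. Relative error is also known for bisection of everywhere dense graphs [3] and for size-constrained partitioning of metrics [9]. In each of these problems, one of the two matrices is a fixed block pattern.

In this paper we obtain relative error with no pattern on either side. Let $w_u=\sum_vF_{uv}$ and

$$\tau=\sum_{u,v}\frac{F_{uv}^2}{w_uw_v}.$$

We give a $(1+\epsilon)$-approximation algorithm with running time

$$n^{O(\tau(\log\tau+\Delta/\epsilon^2+1/\epsilon^5))},$$

where $\Delta=O(\log n)$ is the doubling dimension of $X$ (Theorem 1). The parameter $\tau$ is

- at most $2$, if $F$ is a metric;
- at most the rank of $F$;
- at most $m/D$, if $F$ is a graph of minimum degree $D$;
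- at most $2k$, if $F$ is a graph of independence number $k$.

Thus metric flows, flows of bounded rank, everywhere dense graphs and graphs of bounded independence number all have a quasi-polynomial scheme in every metric, and a PTAS in doubling metrics. To our knowledge, no scheme with relative error was known for any of these four classes. For every graph of minimum degree $\omega(\log^2n)$ the time is $2^{o(n)}$. For small fixed $\epsilon$, the bound $n^{O(\tau\log n)}$ is optimal under Gap-ETH (Theorem 3).

For metrics of negative type, which include $\ell_1$ and $\ell_2$ in any dimension, only the large eigenvalues of the random walk matter (Theorem 2). This gives a PTAS whenever $\tau$ is bounded. It also gives ratio $1+\epsilon$ for sufficiently good expanders of constant degree, and ratio $(2+\epsilon)/\lambda_{k+1}$ for all flows, where $\lambda_{k+1}$ is the $(k+1)$st eigenvalue of the normalized Laplacian. Guarantees of the last kind were known for graph partitioning [11] and, with an extra additive term, for linear arrangement [21].

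For the special cases treated in [3, 9, 10, 13, 14], the dedicated algorithms remain preferable. Sublinear time is impossible in our generality, since with two items the problem is to find a closest pair.

The proof has two parts. First we guess a rough location for every item. Once the terms linear in the assignment are subtracted, the rest of the objective is controlled by the distances from the items to their rough locations. These add up to $O(\mathrm{OPT})$ however far apart the clusters are, so exhaustive sampling as in [2, 3, 13] yields a nearly optimal fractional assignment.

The second part is the rounding. Like [2], we merge matchings in pairs by tossing a coin for each alternating cycle. In [2] long cycles are broken by leaving a few items unmatched, but here a single misplaced item can cost more than the optimum. Instead, we show that a cycle containing much flow can be split by exchanging two items which are close in the metric. This uses a weighted relative of the crossing lemma [1], together with Indyk's idea [13] of trimming the longest distances at each point.

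## 2 Preliminaries

Distinct points may be at distance zero. The input is rational, and running times omit a factor polynomial in its length. Items with $w_u=0$ can be placed last, so we assume that there are none. We write $\pi^*$ for an optimal assignment and OPT for its cost. We are given an integer $\Delta\ge1$ such that every ball in $X$ is covered by $2^\Delta$ balls of half its radius. The value $\lceil\log_2n\rceil$ always qualifies.

Define

$$P_{uv}=F_{uv}/w_u,\qquad p_v=\sum_uP_{vu}P_{uv}\in(0,1].$$

The matrix $P$ has real eigenvalues $1=\mu_1\ge\dots\ge\mu_m\ge-1$, and $\tau=\sum_vp_v=\sum_i\mu_i^2$. For sets of items, $w(T)$, $p(T)$ and $F(T,T')$ denote the corresponding sums. If $u$ is drawn with probability $P_{vu}$, the mean of $P_{uv}$ is $p_v$. Hence for all $v$ and $K>0$,

$$\sum_{u:\,P_{uv}>Kp_v}F_{uv}\le w_v/K.\tag{1}$$

**Lemma 1** *The four bounds on $\tau$ listed in the introduction hold.*

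**Proof:** If $F$ is a metric, summing triangle inequalities gives $mF_{uv}\le w_u+w_v$. Therefore $\tau\le\frac1m\sum_{u,v}F_{uv}(1/w_u+1/w_v)=2$. The rank bound follows from $|\mu_i|\le1$. For a graph,
$$\tau\le\tfrac12\sum_{u,v}F_{uv}(w_u^{-2}+w_v^{-2})=\sum_u1/w_u.$$
This is at most $m/D$, and at most $2k$ by the Caro–Wei bound $\sum_u1/(w_u+1)\le k$. □

For arbitrary maps $\sigma,\rho:V\to X$ let

$$\mathrm{cost}(\sigma,\rho)=\sum_{u,v}F_{uv}\,d(\sigma u,\rho v),\qquad d_w(\sigma,\rho)=\sum_uw_u\,d(\sigma u,\rho u).$$

Both are symmetric, and we put $\mathrm{cost}(\sigma)=\mathrm{cost}(\sigma,\sigma)$. The triangle inequality gives

$$|\mathrm{cost}(\sigma,\rho)-\mathrm{cost}(\sigma',\rho)|\le d_w(\sigma,\sigma')\le \mathrm{cost}(\sigma,\rho)+\mathrm{cost}(\sigma',\rho).\tag{2}$$

It also shows that $R(x,x';y,y')=d(x,y)-d(x,y')-d(x',y)+d(x',y')$ satisfies

$$|R(x,x';y,y')|\le2\min(d(x,x'),d(y,y')).\tag{3}$$

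A *fractional assignment* is a matrix $z\ge0$ with $\sum_xz_{ux}=1$ and $\sum_uz_{ux}\le1$. Its value is

$$\Phi(z)=\sum_{u,v,x,y}F_{uv}\,z_{ux}z_{vy}\,d(x,y).$$

If $\sigma,\rho$ are independent random maps with marginals $z$, then $E[\mathrm{cost}(\sigma,\rho)]=\Phi(z)$. The matrix $z^*$ of $\pi^*$ has $\Phi(z^*)=\mathrm{OPT}$.

Fix $0<\epsilon<1/2$. We prove ratio $1+O(\epsilon)$, with an absolute constant, and success probability at least $1/2$. Rescaling $\epsilon$ and repeating then gives ratio $1+\epsilon$ with high probability. An item $v$ is *heavy* if $p_v>\epsilon^5/36$. There are at most $36\tau/\epsilon^5$ heavy items.

## 3 The algorithms

The scheme runs three procedures in sequence: ANCHOR, RELAX and ROUND.

**ANCHOR:** this procedure looks only at $F$. It gives each item $u$ an *anchor* $a(u)\in V$, whose optimal location will be the rough location of $u$.

Call an ordered pair $(u,v)$ *visible* if $P_{uv}\le4p_v$. Call $u$ *rich* if its visible pairs $(u,v)$ carry flow at least $w_u/4$. Draw $\lceil16\tau\ln(320\tau)\rceil$ items independently from the distribution $p/\tau$. Each rich $u$ scans this list and accepts $v$ with probability $P_{uv}/(4p_v)$ if $(u,v)$ is visible, and never otherwise. The first accepted item is $a(u)$.

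Let $U$ be the set of items still without an anchor. Give each pair $\{u,v\}$ capacity $4F_{uv}$, and route $w_u$ units from every $u\in U$ to $V-U$. Decompose the routing into paths. Each $u\in U$ picks one of its paths, with probability proportional to the amount carried, and copies the anchor of its endpoint. If no routing exists, let $a$ be any constant map.

**RELAX:** draw fresh items $v_1,\dots,v_t$ independently from $p/\tau$, where $t=\lceil40\Gamma\tau/\epsilon^2\rceil$ and $\Gamma=O(\Delta)$ comes from Lemma 3. Guess $\pi^*$ on these items, on the anchors and on the heavy items, by trying all one-to-one placements. Put $c_u=\pi^*a(u)$. Since

$$d(x,y)=d(x,c_v)+d(c_u,y)-d(c_u,c_v)+R(x,c_u;y,c_v),$$

we have $\Phi(z)=\mathrm{Lin}(z)+\sum_{u,x}w_uz_{ux}h_{ux}(z)$, where

$$\mathrm{Lin}(z)=\sum_{u,v}F_{uv}\Big(2\sum_xz_{ux}d(x,c_v)-d(c_u,c_v)\Big),\qquad h_{ux}(z)=\sum_{v,y}P_{uv}z_{vy}R(x,c_u;y,c_v).$$

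Compute the following unbiased estimates of $h_{ux}(z^*)$:

$$\hat h_{ux}=\frac\tau t\sum_{j=1}^t\frac{P_{uv_j}}{p_{v_j}}\,R(x,c_u;\pi^*v_j,c_{v_j}).$$

Then solve the linear program

$$\begin{aligned}\text{minimize}\quad&\mathrm{Lin}(z)+\sum_{u,x}w_uz_{ux}\big(\hat h_{ux}+\epsilon\,d(x,c_u)\big)+\sum_uw_ue_u\\ \text{subject to}\quad&|h_{ux}(z)-\hat h_{ux}|\le\epsilon\,d(x,c_u)+e_u\quad\text{for all }u,x.\end{aligned}$$

Here $e_u\ge0$, and $z$ ranges over the fractional assignments which put each heavy item entirely at its guessed location.

**ROUND:** add $n-m$ dummy items without flow, extend $z$ to a doubly stochastic matrix, and write it as a distribution $\mathcal D_0$ over polynomially many bijections. Let $J=\lceil\log_2(1/\epsilon)\rceil$. For $i=1,\dots,J$, a sample of $\mathcal D_i$ is obtained by *merging* two independent samples $\alpha,\beta$ of $\mathcal D_{i-1}$. The procedure returns a sample of $\mathcal D_J$, which takes $O(1/\epsilon)$ merges.

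A merge first exchanges the $\beta$-locations of some disjoint pairs of items, obtaining $\beta'$. The rule for choosing the pairs is given in Section 6. Then, on each cycle of the permutation $\alpha^{-1}\beta'$, it follows $\alpha$ or $\beta'$ according to an independent fair coin. The two maps send a cycle to the same set of points, so the result is a bijection.

The output of the scheme is the cheapest assignment found over all guesses.

## 4 The analysis of ANCHOR

**Lemma 2** *With probability at least $0.9$ we have $\sum_uw_u\,d(\pi^*u,\pi^*a(u))\le440\,\mathrm{OPT}$.*

**Proof:** Denote the sum by $A$, and its part over $u\notin U$ after the scan by $A_0$. A rich item $u$ accepts each draw with probability at least $1/(16\tau)$. Its anchor is $v$ with probability at most $4P_{uv}$. Therefore $E[A_0]\le4\,\mathrm{OPT}$.

Let $U'$ be the set of rich items in $U$. A rich item belongs to $U'$ with probability at most $1/(320\tau)$, so $E[p(U')]\le1/320$. Thus the event $\mathcal E$ that $p(U')\le1/16$ has probability at least $0.95$.

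Assume $\mathcal E$ and take any $T\subset U$. Every ordered pair $(u,v)\in T\times T$ is of one of three kinds.

- The pair is not visible. By (1), such pairs carry at most $w(T)/4$.
- The pair is visible and $u$ is not rich. By definition, such pairs carry at most $w(T)/4$.
- We have $u\in U'$. Writing $F_{uv}=(F_{uv}/\sqrt{w_uw_v})\sqrt{w_uw_v}$ and applying Cauchy–Schwarz, such pairs carry at most $\sqrt{p(U')}\,w(T)\le w(T)/4$.

Hence $4F(T,V-T)\ge w(T)$ for all $T\subset U$, and the routing exists by the max-flow min-cut theorem.

Give the pair $\{u,v\}$ length $d(\pi^*u,\pi^*v)$. The total length of the paths, weighted by the amounts carried, is at most $2\,\mathrm{OPT}$. An item $v\notin U$ receives at most $4w_v$ units. So the expectation of $A$ over the choice of paths is at most $A_0+2\,\mathrm{OPT}+4A_0$. This gives $E[A\cdot1_{\mathcal E}]\le22\,\mathrm{OPT}$, and Markov's inequality finishes the proof. □

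## 5 The analysis of RELAX

We need to bound the sampling error at all points $x$ at once, on the scale of $d(x,c_u)$. We use chaining (see [17]). Inequality (3) will make the bound independent of the number of distance scales.

**Lemma 3** *There is $\Gamma=O(\Delta)$ with the following property. Let $c,y_j,y_j'\in X$, let $\kappa_j$ be real numbers, and let $\xi_j$ be independent uniform signs. Then*

$$E\max_{x:\,d(x,c)>0}\frac{\big(\sum_j\xi_j\kappa_jR(x,c;y_j,y_j')\big)^2}{d(x,c)}\le\Gamma\sum_j\kappa_j^2\,d(y_j,y_j').$$

**Proof:** Let $Y(x)$ be the sum in the numerator and let $r_j=d(y_j,y'_j)$. For $i\in\mathbb Z$ put $Q_i=\sum_j\kappa_j^2\min(2^i,r_j)^2$. Summing two geometric series for each $j$ gives

$$\sum_i2^{-i}Q_i\le4\sum_j\kappa_j^2r_j.\tag{4}$$

Fix $k\in\mathbb Z$, and let $M_k$ be the maximum of $|Y|$ on the ball of radius $2^k$ around $c$. For $\ell\ge0$ cover this ball by at most $2^{\ell\Delta}$ balls of radius $2^{k-\ell}$. For a point $x$ of the ball, let $x_\ell$ be the center of a covering ball containing $x$, with $x_0=c$. Then $Y(x)=\sum_{\ell\ge1}(Y(x_\ell)-Y(x_{\ell-1}))$, and

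$$Y(x_\ell)-Y(x_{\ell-1})=\sum_j\xi_j\kappa_jR(x_\ell,x_{\ell-1};y_j,y_j').$$

Since $d(x_\ell,x_{\ell-1})\le3\cdot2^{k-\ell}$, the squared coefficients of this sum add up to at most $36Q_{k-\ell}$, by (3). There are at most $4^{\ell\Delta}$ such sums at level $\ell$. By Hoeffding's inequality and a union bound, the largest of their absolute values has second moment $O(\ell\Delta Q_{k-\ell})$. The inequalities of Minkowski and Cauchy–Schwarz now give

$$E[M_k^2]\le O(\Delta)\Big(\sum_{\ell\ge1}\sqrt{\ell\,Q_{k-\ell}}\Big)^2\le O(\Delta)\sum_{\ell\ge1}\ell^3Q_{k-\ell}.$$

The maximum in the lemma is at most $\sum_k2^{1-k}M_k^2$. Its expectation is therefore at most $O(\Delta)\sum_\ell\ell^32^{-\ell}\sum_i2^{-i}Q_i$, and (4) applies. □

**Lemma 4** *With probability at least $0.8$, the solution $z$ found by RELAX for the correct guess satisfies $\Phi(z)\le(1+O(\epsilon))\,\mathrm{OPT}$.*

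**Proof:** Fix the anchors, and let $r_v=d(\pi^*v,c_v)$ and $A=\sum_vw_vr_v$. Define

$$Z_u=\max_{x:\,d(x,c_u)>0}\frac{(\hat h_{ux}-h_{ux}(z^*))^2}{d(x,c_u)},$$

where an empty maximum is zero. For independent random vectors $W_j$ and any norm, symmetrization [17] gives $E\|\sum_j(W_j-EW_j)\|^2\le4E\|\sum_j\xi_jW_j\|^2$. Combining this with Lemma 3 for $\kappa_j=\tau P_{uv_j}/(tp_{v_j})$, we get

$$E[Z_u]\le\frac{4\Gamma\tau}t\sum_v\frac{P_{uv}^2\,r_v}{p_v}.$$

Observe that $\sum_uw_uP_{uv}^2=w_vp_v$. Hence $E[\sum_uw_uZ_u]\le4\Gamma\tau A/t\le\epsilon^2A/10$. With probability at least $0.9$, then, $\sum_uw_uZ_u\le\epsilon^2A$.

Assume this, and put $e_u=Z_u/\epsilon$. If $d(x,c_u)=0$, both $\hat h_{ux}$ and $h_{ux}(z^*)$ vanish by (3). So for every $x$,

$$|\hat h_{ux}-h_{ux}(z^*)|\le\sqrt{Z_u\,d(x,c_u)}\le\epsilon\,d(x,c_u)+e_u.$$

Thus $(z^*,e)$ is feasible. Its objective value is at most

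$$\Phi(z^*)+2\epsilon A+2\sum_uw_ue_u\le\mathrm{OPT}+4\epsilon A.$$

On the other hand, the constraints ensure that the objective value of every feasible solution is at least $\Phi(z)$. It remains to apply Lemma 2. □

## 6 The analysis of ROUND

We start with a combinatorial lemma. Consider a graph whose vertices lie on a line. An edge *crosses* the edge $uv$ if one of its endpoints lies strictly between $u$ and $v$, and the other lies outside the closed interval from $u$ to $v$.

**Lemma 5** *Let the vertices have masses $b_u\ge0$, and let the edges have gains $0<g_{uv}\le\eta\min(b_u,b_v)$. Suppose that the total gain exceeds $\delta$ times the total mass, where $\delta\ge12\eta$. Then some edge $uv$ is crossed by edges of total gain at least $\frac{\delta^2}{36\eta}(b_u+b_v)$.*

**Proof:** Write $b(T)$ for the mass of a set $T$ and $g(T)$ for the gain of the edges inside it. Take an inclusion-minimal $T$ with $g(T)>\delta b(T)$, and discard all other vertices. Let $I(uv)$ be the set of vertices strictly between $u$ and $v$, and let $\Lambda=\delta/(12\eta)\ge1$. Call the edge $uv$ *short* if $b(I(uv))<\Lambda(b_u+b_v)$, and *long* otherwise.

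Charge each short edge to its endpoint of larger mass, breaking ties arbitrarily. Consider the edges charged to $u$ which go to the right. Looking at the farthest one, we see that their right endpoints have total mass at most $2\Lambda b_u+b_u\le3\Lambda b_u$. The same holds on the left, so $u$ is charged gain at most $6\Lambda\eta b_u=\delta b_u/2$. Consequently, the short edges inside any set $S$ have gain at most $\delta b(S)/2$.

In particular, $T$ contains a long edge. Choose a long edge $uv$ for which $I=I(uv)$ has the fewest vertices. The set $I$ is nonempty, so $g(T-I)\le\delta b(T-I)$ by the minimality of $T$. Hence the edges with an endpoint in $I$ have gain more than $\delta b(I)$.

The edges inside $I$ are short, and contribute at most $\delta b(I)/2$. The edges from $I$ to $u$ or $v$ contribute at most $2\eta b(I)\le\delta b(I)/6$. All the others cross $uv$, and their gain is at least $\delta b(I)/3\ge\delta\Lambda(b_u+b_v)/3$. □

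We can now specify the merge. Let $\pi$ be its output. Let $\sigma$ be the map obtained from the same cycles and coins, but with $\beta$ in place of $\beta'$. The map $\sigma$ need not be one-to-one, but each $\sigma u$ is a uniform choice between $\alpha u$ and $\beta u$.

**Lemma 6** *Let $\alpha,\beta$ be bijections which agree on the heavy items, let $\delta\ge\epsilon$, and put $B=d_w(\alpha,\beta)+\mathrm{cost}(\beta)$. The exchanges can be chosen in polynomial time so that no heavy item moves, $d_w(\pi,\sigma)\le\frac{\epsilon^3}{2\delta^2}B$, and*

$$E[\mathrm{cost}(\sigma)]\le\tfrac14\mathrm{cost}(\alpha)+\tfrac14\mathrm{cost}(\beta)+\tfrac12\mathrm{cost}(\alpha,\beta)+4\delta B.$$

**Proof:** Dummy items lie on the cycles but play no other role. For the other items define

$$r_u=d(\alpha u,\beta u),\qquad s_u=\sum_vP_{uv}\,d(\beta u,\beta v),\qquad b_u=w_u(r_u+s_u).$$

Then $\sum_ub_u=B$. Give each unordered pair of distinct items the gain $g_{uv}=F_{uv}\min(r_u,r_v)$. The pairs containing $v$ have gain at most $b_v$, so the total gain is at most $B/2$.

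*Trimming.* The pair $uv$ is *trimmed at* $v$ if $P_{uv}>p_v/\epsilon$ or $d(\beta u,\beta v)>s_v/\epsilon$. By (1) and Markov's inequality, the pairs trimmed at $v$ carry flow at most $2\epsilon w_v$. So all trimmed pairs together have gain at most $2\epsilon B$.

An *edge* is a pair of positive gain which is trimmed at neither end. The ends of an edge $uv$ have $r_u,r_v>0$, so they are not heavy. With $\eta=\epsilon^4/36$ we obtain $F_{uv}\le w_up_v/\epsilon\le\eta w_u$, and symmetrically $F_{uv}\le\eta w_v$. Thus every edge satisfies

$$g_{uv}\le\eta\min(b_u,b_v),\qquad(w_u+w_v)\,d(\beta u,\beta v)\le(b_u+b_v)/\epsilon.\tag{5}$$

*Exchanges.* Start with $\beta'=\beta$. An edge is *live* if its ends lie on the same cycle of $\alpha^{-1}\beta'$ and neither has taken part in an exchange. While the live edges have gain more than $\delta B$, do the following.

1. Choose a cycle whose live edges have gain more than $\delta$ times its mass, and list its items in cyclic order.
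2. Find a live edge $uv$ on it which is crossed by live edges of gain at least $(\delta^2/\epsilon^4)(b_u+b_v)$. Lemma 5 guarantees that one exists.
3. Exchange $\beta'u$ and $\beta'v$.

The exchange splits the cycle in two. It separates the items strictly between $u$ and $v$ from those outside the interval. Cycles never reunite, so the crossing edges are never live again. Hence the set $S$ of all exchanged items satisfies

$$b(S)\le\frac{\epsilon^4}{\delta^2}\cdot\frac B2.$$

Every item is exchanged at most once. So (5) gives $d_w(\pi,\sigma)\le d_w(\beta',\beta)\le b(S)/\epsilon$, as claimed.

*The cost of $\sigma$.* A pair of positive gain which ends up inside one cycle is trimmed, is live, or meets $S$. The total gain of such pairs is at most $2\epsilon B+\delta B+b(S)\le4\delta B$.

Compare $E[d(\sigma u,\sigma v)]$ with the average of the four distances from $\alpha u,\beta u$ to $\alpha v,\beta v$. If $u$ and $v$ lie on different cycles, the two are equal. If $u=v$, the expectation is zero. If $u\ne v$ lie on the same cycle, the expectation exceeds the average by

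$$\tfrac14R(\alpha u,\beta u;\alpha v,\beta v)\le\tfrac12\min(r_u,r_v).$$

Multiplying by $F_{uv}$ and summing over ordered pairs proves the lemma. □

At level $i$, ROUND uses Lemma 6 with $\delta_i=\epsilon(3/2)^{J-i}$.

**Lemma 7** *Let $z$ be a fractional assignment which puts each heavy item at a single point. Then ROUND returns an assignment of expected cost at most $(1+O(\epsilon))\Phi(z)$, in time polynomial in the size of its input and $1/\epsilon$.*

**Proof:** Heavy items never move, so Lemma 6 applies to every merge. For independent samples $\alpha,\beta$ of $\mathcal D_i$, put $C_i=E[\mathrm{cost}(\alpha)]$ and $\Phi_i=E[\mathrm{cost}(\alpha,\beta)]$. Then $\Phi_0=\Phi(z)$. The right half of (2), with a third independent sample, gives $E[d_w(\alpha,\beta)]\le2\Phi_i$. The left half then gives $C_i\le3\Phi_i$. So a merge at level $i$ has $E[B]\le5\Phi_{i-1}$.

Let $\theta_i=\epsilon^3/\delta_i^2=\epsilon(4/9)^{J-i}$, and note that $\theta_i\le\delta_i$. At level $i$ the map $\sigma$ has the same marginals as $\mathcal D_{i-1}$, and $2E[d_w(\pi,\sigma)]\le5\theta_i\Phi_{i-1}$. Therefore (2) and Lemma 6 yield

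$$\Phi_i\le(1+5\theta_i)\Phi_{i-1},\qquad C_i\le\tfrac12C_{i-1}+\big(\tfrac12+25\delta_i\big)\Phi_{i-1}.$$

As $\sum_i\theta_i\le9\epsilon/5$, every $\Phi_i$ is at most $\bar\Phi=e^{9\epsilon}\Phi(z)$. The second inequality then gives $C_i-\bar\Phi\le\frac12(C_{i-1}-\bar\Phi)+25\delta_i\bar\Phi$. Unrolling it, we get

$$C_J-\bar\Phi\le2^{-J}\cdot2\bar\Phi+25\epsilon\bar\Phi\sum_{j\ge0}(3/4)^j\le102\,\epsilon\bar\Phi.\qquad\square$$

We now put the three procedures together. RELAX guesses the locations of $O(\tau\log(2\tau)+\tau\Delta/\epsilon^2+\tau/\epsilon^5)$ items, and each guess takes polynomial time. When the event of Lemma 4 holds, Lemma 7 shows that the correct guess leads to $E[\mathrm{cost}(\pi)-\mathrm{OPT}]=O(\epsilon)\,\mathrm{OPT}$. This difference is nonnegative, so it is $O(\epsilon)\,\mathrm{OPT}$ with probability at least $0.9$. We have proved the main result.

**Theorem 1** *Minimum metric quadratic assignment has a randomized $(1+\epsilon)$-approximation algorithm with running time*

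$$n^{O(\tau(\log\tau+\Delta/\epsilon^2+1/\epsilon^5))}.$$

*For fixed $\epsilon$ this is $n^{O(\tau\log n)}$ in every metric space.*

## 7 Faster algorithm for metrics of negative type

A metric has *negative type* if $d(x,y)=\|f(x)-f(y)\|^2$ for some map $f$ into a Euclidean space $H$. This covers all subsets of $\ell_1$ and $\ell_2$, and all tree metrics. In this section we treat the computation of $f$ and of eigenvectors as exact, as is usual for spectral algorithms.

For maps $\psi,\psi':V\to H$ we use the inner product $\langle\psi,\psi'\rangle=\sum_uw_u\langle\psi_u,\psi'_u\rangle$. The operator $L=I-P$ is self-adjoint, with eigenvalues $\lambda_i=1-\mu_i\in[0,2]$. For $\psi=f\circ\pi$ we have $\mathrm{cost}(\pi)=2\langle\psi,L\psi\rangle$.

Fix $k$ orthonormal eigenvectors of $P$. Let $\phi(v)\in\mathbb R^k$ list their values at $v$, so that $\sum_vw_v\phi(v)\phi(v)^T=I$. Let $\Pi$ be the projection onto their span, applied to each coordinate of $H$. Put $\psi^*=f\circ\pi^*$ and $\rho=\psi^*-\Pi\psi^*$.

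We replace ANCHOR and RELAX by least squares regression on a sample. The next lemma is the standard analysis of this method (see [8]), and we include its short proof.

**Lemma 8** *From the values of $\pi^*$ on $O(k\log k+k/\epsilon)$ random items one can compute $\hat\psi$ in the range of $\Pi$ such that $\|\hat\psi-\Pi\psi^*\|^2\le\epsilon\|\rho\|^2$ with probability at least $0.8$.*

**Proof:** Write $(\Pi\psi^*)_v=\Theta^T\phi(v)$. Draw $v_1,\dots,v_t$ independently with probabilities $w_v\|\phi(v)\|^2/k$, and let

$$G=\frac kt\sum_j\frac{\phi(v_j)\phi(v_j)^T}{\|\phi(v_j)\|^2},\qquad Y=\frac kt\sum_j\frac{\phi(v_j)(\psi^*_{v_j})^T}{\|\phi(v_j)\|^2}.$$

We have $E[G]=I$. By the matrix Chernoff bound [22], $G\succeq I/2$ except with probability $ke^{-t/(8k)}$. We then set $\hat\psi_v=(G^{-1}Y)^T\phi(v)$.

The matrix $W=Y-G\Theta$ is given by the formula for $Y$ with $\rho$ in place of $\psi^*$. It has mean zero, and $E\|W\|_F^2\le k\|\rho\|^2/t$. Finally, $\|\hat\psi-\Pi\psi^*\|^2=\|G^{-1}W\|_F^2\le4\|W\|_F^2$. So any $t\ge8k\ln(10k)+40k/\epsilon$ suffices. □

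**Theorem 2** *Let $d$ have negative type. There are randomized algorithms with the following guarantees.*

*(a) If $\lambda_{k+1}>0$, ratio $(2+\epsilon)/\lambda_{k+1}$ in time $n^{O(k\log k+k/\epsilon)}$.*

*(b) If at most $k$ eigenvalues of $P$ exceed $c\,\epsilon^{5/2}$ in absolute value, ratio $1+\epsilon$ in time $n^{O(k\log k+k/\epsilon^5)}$. Here $c>0$ is an absolute constant.*

**Proof:** In both parts we guess $\pi^*$ on the sample of Lemma 8, assume its conclusion, and rescale $\epsilon$ at the end.

(a) Use the eigenvectors of $\lambda_1,\dots,\lambda_k$, and let $\lambda=\lambda_{k+1}$. Then $\|\rho\|^2\le\mathrm{OPT}/(2\lambda)$. For an assignment $\pi$ put $\omega=f\circ\pi-\hat\psi$ and

$$U(\pi)=\mathrm{cost}(\pi)+2\langle\omega,(2I-L)\omega\rangle=2\langle\hat\psi,L\hat\psi\rangle+4\langle\omega,L\hat\psi\rangle+4\|\omega\|^2.$$

The first expression shows that $U(\pi)\ge\mathrm{cost}(\pi)$. The second is a sum of terms which each depend on a single $\pi u$, so $U$ is minimized by a minimum-cost matching. For $\pi^*$ we have $\omega=(\Pi\psi^*-\hat\psi)+\rho$, and the two summands lie in orthogonal invariant subspaces of $L$. Hence

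$$U(\pi^*)\le\mathrm{OPT}+2(2\epsilon+2-\lambda)\|\rho\|^2\le\frac{2+2\epsilon}\lambda\,\mathrm{OPT}.$$

(b) Let $\mu=\epsilon^{5/2}/9$, and use the eigenvectors with $|\mu_i|>\mu$. Then $\|\rho\|^2\le\mathrm{OPT}/(2-2\mu)\le\mathrm{OPT}$. The spectral decomposition of $P^2$ gives $p_v\le\mu^2+w_v\|\phi(v)\|^2$. So every heavy item has $w_v\|\phi(v)\|^2>\epsilon^5/72$, and there are at most $72k/\epsilon^5$ heavy items. We guess their locations too.

For a fractional assignment $z$ let $\psi_u=\sum_xz_{ux}f(x)$ and $\omega=\psi-\hat\psi$. We have

$$\Phi(z)=2\sum_{u,x}w_uz_{ux}\|f(x)\|^2-2\langle\psi,P\psi\rangle.$$

Define $U(z)=\Phi(z)+2\langle\omega,(\Pi+\mu I)\omega\rangle$, which is at least $\Phi(z)$. This quadratic function is convex, because $\Pi+\mu I-P\succeq0$. So we can minimize it in polynomial time over the fractional assignments which respect the guessed locations of the heavy items. The minimum is at most

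$$U(z^*)\le\mathrm{OPT}+2\big((1+\mu)\epsilon+\mu\big)\|\rho\|^2\le(1+6\epsilon)\,\mathrm{OPT}.$$

Lemma 7 does not depend on $\tau$, so ROUND finishes as in Theorem 1. □

At most $\tau/\mu^2$ eigenvalues exceed $\mu$ in absolute value. Part (b) is therefore a PTAS whenever $\tau$ is bounded.

## 8 Lower bound

We assume Gap-ETH [7, 18] for randomized algorithms. By the standard gap-preserving reductions of linear size (see [4]), it has the following consequence for some constants $D,\gamma,c_0>0$. Given an $N$-vertex graph with all degrees between $1$ and $D$, no algorithm running in time $2^{c_0N}$ can distinguish whether it is 3-colorable or every 3-coloring has at least $\gamma N$ monochromatic edges.

**Theorem 3** *Under Gap-ETH there are constants $\epsilon,c>0$ such that minimum metric quadratic assignment has no randomized $(1+\epsilon)$-approximation algorithm with running time $n^{c\,\tau\log n}$.*

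**Proof:** Take such a graph and any integer $s$ with $\log_2N\le s\le\sqrt{N/\log_2 N}$. Put each vertex into one of $q=\lceil N/s\rceil$ groups, independently and uniformly. For $i\ne j$ let $F_{ij}$ be the number of edges between groups $i$ and $j$.

There are $O(N)$ pairs of edges which share a vertex. Two disjoint edges join the same two groups with probability at most $2/q^2$. Hence $E[\sum_{i\ne j} F_{ij}^2]=O(N+s^2)=O(N)$. With constant probability, $\sum_{i\ne j} F_{ij}^2=O(N)$ and every group has at most $6s$ vertices. We repeat until both hold. If some group has no proper 3-coloring, we reject.

Let $K=24Ds$, so that at most $K/4$ edges touch any group. Fix binary words $C_1,\dots,C_q$ of length $\ell=O(\log N)$ with pairwise Hamming distance at least $\ell/4$. Put

$$B=\sum_{i<j}F_{ij}+qK+2\ell=O(N),\qquad M=2B.$$

*Items.* Each group is an item, and the flow between groups $i\ne j$ is $F_{ij}$. There are $2\ell$ *hubs* $(k,b)$, where $1\le k\le\ell$ and $b\in\{0,1\}$. Hub $(k,b)$ *matches* group $i$ if the $k$th bit of $C_i$ is $b$. A group has flow $K/\ell$ to each of its matching hubs. Number the hubs $h=1,\dots,2\ell$, and give hub $h$ a *partner*, joined to it by flow $M^h$. All other flows are zero.

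*Points.* There is a point $(i,\chi)$ for each proper 3-coloring $\chi$ of group $i$, and a point $x_h$ for each hub. The distances are as follows.

- If $F_{ij}>0$, the distance from $(i,\chi)$ to $(j,\chi')$ is $1$ plus the fraction of the edges between the two groups which are monochromatic.
- If $h$ matches $i$, the distance from $(i,\chi)$ to $x_h$ is $1$.
- All other distances between distinct points are $2$.

Finally, give $x_h$ a twin $x_h'$ at distance $M^{-h}$, with the same distances as $x_h$ to all other points. The result is a metric.

If the graph is 3-colorable, place each group at its coloring, hub $h$ at $x_h$, and its partner at $x_h'$. This assignment costs $2B$.

Conversely, consider any assignment of cost less than $2M$. Hub $h$ and its partner are at distance less than $M^{1-h}$, so they occupy a pair $\{x_k,x_k'\}$ with $k\ge h$. Downward induction on $h$ gives $k=h$. Hence every group $i$ is placed at some point $(j,\chi)$. Color the group by $\chi$ if $j=i$, and arbitrarily otherwise.

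A group with $j\ne i$ is at distance $2$ from at least $\ell/4$ of its hubs. This adds at least $K/4$ to half the cost, which pays for all edges touching the group. Each remaining monochromatic edge adds $1$. So if every coloring has at least $\gamma N$ monochromatic edges, then $\mathrm{OPT}\ge2\min(M,B+\gamma N)$. This exceeds $2B$ by a constant factor.

It remains to bound the parameters. Every group has $w_i\ge K$, and each of the $4\ell$ other items has $p_v\le1$. Therefore

$$\tau\le\sum_{i\ne j}F_{ij}^2/K^2+8\ell=O(N/s^2).$$

Also $n\le q\,3^{6s}+4\ell=2^{O(s)}$. Thus $\tau\log^2n=O(N)$, and the instance is built in time $2^{o(N)}$. An algorithm as in the statement, with $\epsilon$ and $c$ small enough, would solve the coloring problem in time $2^{c_0N}$. □

As $s$ varies (and $X$ is padded with remote points), the hard instances cover bounds on $\tau$ from about $\log\log n$ to $n^{\Omega(1)}$.

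Quasi-polynomial time is needed even for $\tau=1$. Braverman et al. [5] show that, under ETH and for some constant $\epsilon>0$, it takes time $n^{\tilde\Omega(\log n)}$ to distinguish graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have density at most $1-\epsilon$. This is our problem with $F$ the all-ones $k\times k$ matrix, distance $1$ on edges and distance $2$ on non-edges. Removing the diagonal of $F$ changes no cost, so the same bound holds when both matrices are metrics.
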